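# Recovering Plates from Unrolled Factor Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrolling turns a plated factor graph into an ordinary one, and appears to destroy the repeated structure on which tensor algorithms rely. We ask whether it really does. We show that every factor graph has a unique smallest description by plates of size at least three, with arbitrary nesting and crossing. A single rewrite rule, applied in any order, leads to this description from every other such description. It can be computed from the $n$-vertex unrolled graph in time $2^{O(k)}n^{O(1)}$, where $k$ is the size of the description, and in general computing it is equivalent to graph isomorphism. The number three is sharp. If plates of size two are allowed, uniqueness fails, and the size of a smallest description is NP-hard to approximate within any constant factor. The main tool is an eigenvector attached to each exchange of two plate slices, along which the exchange acts as a Euclidean reflection.

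## 1. Introduction

Plates (Buntine, 1994) describe a large graphical model by a small diagram and a few replication counts. Obermeyer et al. (2019) defined plated factor graphs and gave an algorithm, tensor variable elimination, in which the number of tensor operations depends only on the diagram. Their motivation is that an ordinary factor graph has discarded this repeated structure.

Yet it is not obvious that anything has been discarded. Suppose we receive an unrolled factor graph with its vertices shuffled and its indices erased. Can we find the plates? Could two unrelated diagrams have produced the same graph? These questions arise whenever a model is written with sequential loops and we would like to vectorize it, or whenever we want to know if two diagrams describe the same graph.

There are reasons to expect a negative answer. Finding the shortest grammar for a string is already NP-hard (Charikar et al., 2005), since using one repetition can spoil another. Plates look harder still, because they may cross. The rows and columns of a restricted Boltzmann machine (RBM) overlap, and each is attached to the rest of the graph along a large boundary.

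In this work we show that repetitions of multiplicity at least three never spoil one another. Any two of them are nested or cross as the axes of a grid. It follows that every factor graph has a canonical plated description, and that greedy merging always reaches it (Theorem 1). We compute this description in polynomial time when it has logarithmic size, and in quasi-polynomial time always (Theorem 2). We then show that repetitions of multiplicity two do conflict, and that resolving their conflicts is NP-hard (Theorem 3). Finally, we apply the normal form to compare plated programs without unrolling them.

## 2. Related Work

The closest work we know is that of Ben-Nun et al. (2020) on parametric graph templates, which are replicated subgraphs arranged in a hierarchy. They recover templates from an instantiated graph in quasi-polynomial time when certain parameters of the graph are bounded. We allow crossing plates, bound no parameter for our quasi-polynomial algorithm, and prove that the output is the unique optimum. Obermeyer et al. (2019) and Chiang and Riley (2020) take the plated graph as given.

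Lifted inference detects symmetry in ground models by colour passing (Kersting et al., 2009; Luttermann et al., 2024) or through automorphism groups (Niepert, 2012; Bui et al., 2013; Nishihara et al., 2013). These methods seek groups of interchangeable vertices. Plates require more of the graph, namely compatible product coordinates on those groups, and they require nothing of the factor values. A long cycle, for example, is highly symmetric but has no plate of size three.

Theorem 1 is in the spirit of modular decomposition (Gallai, 1967) and of unique factorization of graph products (Sabidussi, 1960). The symmetries of a given nested and crossed design were described by Bailey et al. (1983). Our reflections are a connected version of the cut involutions of Conlon and Lee (2017), who construct graphs from finite reflection groups. That an exchange of symmetric subgraphs produces antisymmetric eigenvectors is standard; see MacArthur and Sánchez-García (2009). We use these eigenvectors to control how different exchanges overlap.

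## 3. Model: Platings of a Factor Graph

A factor graph is a finite bipartite graph of variables and factors. Vertices and edges may carry labels, such as domain sizes or argument positions. Isomorphisms preserve labels and send variables to variables. Factor values need not be part of the labels, since a plated factor is a tensor that may vary along its plates.

A *plated factor graph* (Obermeyer et al., 2019) is a factor graph $G$ with a set of plates $P(z)$ at each vertex $z$, such that $P(v)\subseteq P(f)$ whenever factor $f$ involves variable $v$. Given plate sizes $M$, its *unrolling* has a vertex $(z,i)$ for every $z$ and every $i\in\prod_{b\in P(z)}\{1,\dots,M(b)\}$. Vertices $(v,i)$ and $(f,j)$ are adjacent if $v,f$ are adjacent and $i,j$ agree on $P(v)$. Copies inherit labels.

**Definition 1.** A *plating* of a factor graph $H$ is a pair $(G,M)$ with an isomorphism from its unrolling to $H$. Its *size* is the number of vertices of $G$. It is *thick* if $M(b)\ge3$ for every plate $b$. It is *normal* if every plate has size at least two, and the sets $\{z: b\in P(z)\}$ are nonempty, connected and distinct.

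To make a plating normal, discard empty plates and plates of size one, split each plate into its connected components, and fuse plates on the same vertices by multiplying their sizes. This changes neither the underlying factor graph $G$ nor its unrolling, and it preserves thickness. In a normal plating we identify a plate with its vertex set. Two normal platings are *isomorphic* if an isomorphism of their factor graphs matches their plates and plate sizes.

We next define repetition without reference to indices. The *boundary* $\partial L$ of a vertex set $L$ is the set of its neighbours outside $L$.

**Definition 2.** A *reflection* with *sides* $L,L'$ is an automorphism of order two that exchanges $L$ with $L'$ and fixes all other vertices. Here $L,L'$ must be nonempty, connected and disjoint, with a common boundary consisting of variables. We then call $L,L'$ *siblings*. A *family* consists of a set that has a sibling, together with all its siblings, and its members are called *slices*. A family is *thick* if it has at least three slices.

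Siblings are components of $H-\partial L$ that are isomorphic relative to $\partial L$. Hence any two slices of a family are disjoint, nonadjacent siblings.

**Example 3.1.** Consider the nested model $f-X-h-Y-g$, where plate $I$ contains $h,Y,g$ and plate $J$ contains $h$. Let both sizes be three. The unrolling has a family with slices $\{Y_i,g_i,h_{i1},h_{i2},h_{i3}\}$. Inside each of these slices lies a family with slices $\{h_{i1}\},\{h_{i2}\},\{h_{i3}\}$.

**Example 3.2.** Consider the RBM $X-f-Y$, where plate $I$ contains $X,f$ and plate $J$ contains $f,Y$. Let both sizes be three. The rows $\{X_i,f_{i1},f_{i2},f_{i3}\}$ form a family, and so do the columns. Every row meets every column, and an exchange of rows maps each column to itself.

## 4. Recovery: Merging Plates

We describe a rewrite rule and show that it has a unique normal form. We then give an algorithm for this normal form and determine its complexity. Finally, we show what goes wrong for plates of size two.

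### 4.1. A normal form for plated factor graphs

The rule looks for parts of a diagram that duplicate one another and replaces them by one plate.

**Definition 3.** Let $(G,M)$ be normal. Let $J_1,\dots,J_r$, with $r\ge2$, be distinct vertex sets, and for $i\ge2$ let $\theta_i$ be a reflection of the factor graph $G$ with sides $J_1,J_i$. Put $m_i=M(J_i)$ if $J_i$ is a plate, and $m_i=1$ otherwise. Suppose that:

1. each $\theta_i$ maps to itself every plate that is not contained in any of $J_1,\dots,J_r$;
2. each $\theta_i$ carries the plates strictly contained in $J_1$ onto those strictly contained in $J_i$, preserving sizes;
3. $m_1+\dots+m_r\ge3$.

The corresponding *merge* deletes $J_2,\dots,J_r$, makes $J_1$ a plate of size $m_1+\dots+m_r$, and normalizes.

A merge preserves thickness and the unrolled graph (Lemma A.5), and it reduces the size.

**Example 4.1.** Start from the 15-vertex unrolled RBM of Example 3.2, with no plates. Merging the rows leaves $X$, $f_1,f_2,f_3$ and $Y_1,Y_2,Y_3$, with a plate around $X,f_1,f_2,f_3$. The sets $\{f_j,Y_j\}$ now satisfy condition 1 with respect to this plate. Merging them restores the three-vertex diagram.

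**Theorem 1.** *Every factor graph $H$ has, up to isomorphism, exactly one normal thick plating that admits no merge. Every maximal sequence of merges from a normal thick plating of $H$ ends at this plating. In particular, it is the unique normal thick plating of minimum size.*

*Proof sketch* (full proof in Appendices A.1 and A.2). For siblings $L,L'$, subtract the Perron eigenvector of $L'$ from that of $L$. The result is an eigenvector of $H$. The reflection acts on its eigenspace as a Euclidean reflection, and acts trivially on all higher eigenspaces. Together with positivity of Perron vectors, this forces any two thick families to be related as in Example 3.1 or Example 3.2, or to be disjoint. Consequently any thick family that a plating has missed gives rise to a merge. A plating that misses none can be read off from $H$ by deleting all but one slice of each thick family. ∎

We call this plating *canonical*.

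### 4.2. An algorithm for recovering plates

Although $H$ has exponentially many connected subsets, it has at most $n^2$ pairs of siblings. One pair of exchanged vertices determines both sides of a reflection, and all the candidates can be read from a single matrix inverse.

> **Algorithm 1.** REROLL
>
> **input** a factor graph $H$ with $n$ vertices and adjacency matrix $A$.
> **output** the canonical plating of $H$.
>
> 1. Let $R\leftarrow(nI-A)^{-1}$.
> 2. For each pair of vertices $x\ne x'$, let $L\leftarrow\{y:R(y,x)>R(y,x')\}$ and $L'\leftarrow\{y:R(y,x)<R(y,x')\}$. Keep $(L,L')$ as a candidate if both sets are nonempty and connected, have equal size, and have a common boundary of variables.
> 3. For each candidate, in order of increasing size, test whether some reflection has sides $L,L'$. If so, record one.
> 4. Group the recorded siblings into families.
> 5. Start from $H$ with no plates. While some thick family is unaccounted for, apply the merge of Lemma A.6.
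> 6. Return the plating.

The output includes the indices of every vertex of $H$, so the factor tables can then be stacked into tensors.

### 4.3. Complexity of recovering plates

All steps except step 3 take polynomial time. Step 3 compares slices that may be nearly as large as $H$, but we can replace $n$ by the size of the answer in the superpolynomial part of its cost.

**Theorem 2.** *Let $H$ have $n$ vertices, and let its canonical plating have size $k$. This plating can be computed*

*(a) in polynomial time with an oracle for graph isomorphism, and hence in time $\exp((\log n)^{O(1)})$;*

*(b) in time $2^{O(k)}n^{O(1)}$ without an oracle, and without knowing $k$.*

*Conversely, graph isomorphism reduces in polynomial time to computing $k$.*

*Proof sketch* (full proof in Appendix A.3). For (b), we compare two slices by comparing their own canonical platings, which can be built from the smaller families already found. These platings can still be large, because of plates that cross the slices. However, the entries of $R$ between a vertex and the boundary distinguish its indices in the crossing plates. Labelling vertices by these entries leaves at most $k$ vertices with any one label, and isomorphism is then fixed-parameter tractable. ∎

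### 4.4. Plates of size two

**Example 4.2.** Consider a ring of eight variables, with a factor between neighbours and with domain sizes alternately 2 and 3. It is the unrolling of the path $X-f-Y-g-Z$, where one plate contains $X,f,Y,g$, another contains $f,Y,g,Z$, and both have size two. We may give $X,Z$ domain size 2 and $Y$ domain size 3, or the reverse. These platings are not isomorphic, and both have minimum size (Appendix A.4).

The ring has the symmetries of a square. A plating can use the two axes or the two diagonals, but it cannot use all four. Coupling many such choices makes the problem hard.

**Theorem 3.** *If plates of size two are allowed, then for every constant $C$ it is NP-hard to approximate the minimum size of a plating within a factor $C$. This holds even if the only labels are domain sizes.*

*Proof.* See Appendix A.4. ∎

## 5. Application to Plated Programs

Theorem 1 tells us exactly when a diagram survives unrolling.

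**Corollary 1.** *A normal thick plated factor graph is returned by Algorithm 1 on its unrolling, up to isomorphism, iff it admits no merge. In particular, this holds for all plate sizes at least three if its underlying factor graph has no reflection.*

This covers the diagrams of Examples 3.1 and 3.2, even without labels. It also covers any diagram whose vertices have distinct labels.

**Example 5.1.** The benchmark model of Obermeyer et al. (2019, Sec. 6.4) is drawn with two overlapping plates $I,J$ and has ten vertices. Both plates are disconnected. Normalizing gives two branches attached to one variable: one has $J$ nested in $I$, and the other has $I$ nested in $J$. In their timing experiment $I=J$ and all domains have equal size, so for $I\ge3$ the branches merge. The canonical plating has six vertices, with a plate of size $I$ nested in a plate of size $2I$.

Merges act on diagrams, so two programs can be compared even when their unrollings are exponentially large.

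**Corollary 2.** *Given two plated factor graphs with plate sizes at least three written in binary, deciding whether their unrollings are isomorphic is polynomial-time Turing equivalent to graph isomorphism.*

*Proof.* See Appendix A.5. ∎

## 6. Conclusion

For plates of size at least three, unrolling loses only what normalization and merging remove. The remaining structure is intrinsic to the factor graph, and it can be recovered efficiently whenever the diagram is small. Plates of size two are the only source of competing repetitions.

Our results concern exact repetition, and we have not implemented the algorithm. The canonical plating is the most compact one, but tensor variable elimination need not accept it, as the RBM shows. Recovering plates from graphs in which some copies are missing remains open.

## A. Proofs

### A.1. How families overlap

Let $A$ be the adjacency matrix of $H$, let $A_L$ be its principal submatrix on $L$, and let $R=(nI-A)^{-1}$. Automorphisms permute the coordinates of vectors and commute with $A$ and $R$.

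**Lemma A.1.** *Let $\sigma$ be a reflection with sides $L,L'$, and let $x\in L$. Then $h(y)=R(y,x)-R(y,\sigma x)$ is positive on $L$, negative on $L'$, and zero elsewhere. In particular, the pair $(x,\sigma x)$ determines $(L,L')$.*

*Proof.* We have $\sigma h=-h$, so $h$ vanishes outside $L\cup L'$, and in particular on $\partial L$. Restricting $(nI-A)h=\delta_x-\delta_{\sigma x}$ to $L$ gives $(nI-A_L)h|_L=\delta_x$. The matrix $(nI-A_L)^{-1}=\sum_{t\ge0}n^{-t-1}A_L^t$ has positive entries because $L$ is connected. ∎

For a connected set $L$, let $\lambda(L)$ be the largest eigenvalue of $A_L$. By the Perron–Frobenius theorem it is simple, and it has a positive unit eigenvector $\phi_L$, which we extend by zero. Moreover $\lambda(K)<\lambda(L)$ for every connected $K\subsetneq L$. The slices of a family $\mathcal L$ have a common value $\lambda(\mathcal L)$.

**Lemma A.2.** *Let $\tau$ be a reflection with sides $K,K'$, and put $r=\phi_K-\phi_{K'}$. Then $Ar=\lambda(K)r$. If $Ag=\mu g$, then*

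$$
g-\tau g=\begin{cases}0&\text{if }\mu>\lambda(K),\\ \langle g,r\rangle\, r&\text{if }\mu=\lambda(K).\end{cases}
$$

*Proof.* A vector $u$ with $\tau u=-u$ vanishes outside $K\cup K'$ and is determined by $u|_K$. On such vectors $A$ acts by $(Au)|_K=A_K(u|_K)$. Taking $u=r$ proves the first claim. Taking $u=g-\tau g$ shows that $u=0$ if $\mu>\lambda(K)$, and that $u$ is a multiple of $r$ if $\mu=\lambda(K)$. The coefficient follows from $\langle u,r\rangle=2\langle g,r\rangle$ and $\langle r,r\rangle=2$. ∎

A family is *nested in* a set $L$ if all its slices are contained in $L$. A *reflection of* a family is one whose sides belong to it. Two families are *orthogonal* if every reflection of either one maps every slice of the other to itself. This includes families that occupy disjoint sets of vertices.

**Lemma A.3.** *If $\mathcal K\neq\mathcal L$ are thick families, then one is nested in a slice of the other, or they are orthogonal.*

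*Proof.* Assume $\lambda(\mathcal K)\le\lambda(\mathcal L)$. Let $\tau$ be a reflection of $\mathcal K$ with sides $K,K'$, and put $r=\phi_K-\phi_{K'}$.

First we show that $\tau$ preserves every slice of $\mathcal L$. It suffices that $\tau$ fix each vector $\phi_L-\phi_{L'}$ with distinct $L,L'\in\mathcal L$, since $L$ is the set on which this vector is positive. If $\lambda(\mathcal K)<\lambda(\mathcal L)$, this follows from Lemma A.2.

Suppose that $\lambda(\mathcal K)=\lambda(\mathcal L)$ and that one of these vectors is not fixed. By Lemma A.2, the number $\langle\phi_L,r\rangle$ is not constant over $L\in\mathcal L$. Since $\mathcal L$ is thick, we can choose three slices $L_1,L_2,L_3$ whose numbers $c_1,c_2,c_3$ are not all equal. Among three such numbers there is a strict maximum or a strict minimum. After renumbering, and exchanging $K,K'$ if necessary, we have $c_1>c_2$ and $c_1>c_3$. For $x\in K$ and $j\in\{2,3\}$, Lemma A.2 gives

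$$
\phi_{L_1}(x)-\phi_{L_j}(x)-\phi_{L_1}(\tau x)+\phi_{L_j}(\tau x)=(c_1-c_j)\,r(x)>0 .
$$

If $x\notin L_1$, only the last term on the left can be positive. Then $\tau x\in L_2\cap L_3$, which is impossible. Hence $K\subseteq L_1$, and $\lambda(K)=\lambda(L_1)$ forces $K=L_1$. This contradicts $\mathcal K\ne\mathcal L$.

Now if some $K\in\mathcal K$ lies in a slice $L\in\mathcal L$, then each sibling $\tau K$ lies in $\tau L=L$. In that case $\mathcal K$ is nested in $L$.

Suppose instead that no slice of $\mathcal K$ lies in a slice of $\mathcal L$. Let $\sigma$ be a reflection of $\mathcal L$ with sides $L,L'$, and let $K\in\mathcal K$. We show that $\sigma K=K$. This is clear if $K$ misses $L\cup L'$. Otherwise $K$, being connected, contains a vertex $x\in\partial L=\partial L'$. Choose a reflection $\tau$ with side $K$. Since $\tau$ preserves $L$, we also have $\tau x\in\partial L$. Thus $\sigma$ fixes both $x$ and $\tau x$. The reflection $\sigma\tau\sigma$ therefore sends $x$ to $\tau x$, and its side containing $x$ is $\sigma K$. By Lemma A.1, $\sigma K=K$. ∎

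### A.2. Proof of Theorem 1

Fix a normal plating $(G,M)$ of $H$, and identify $H$ with its unrolling. For a plate $b$, let $b^+$ be the set of plates that strictly contain $b$. Given indices $j$ for $b^+$ and an index $t$ for $b$, let $L(b,j,t)$ be the set of copies of vertices of $b$ that have these indices. We call $\{L(b,j,t):1\le t\le M(b)\}$ a *plate family*. Different plate families have no slice in common.

**Lemma A.4.** *(a) The sets $L(b,j,t)$ are the connected components of the set of all copies of vertices of $b$. The slices of a plate family are pairwise siblings.*

*(b) Select one slice from each plate family, and let $T$ be the set of vertices of $H$ that lie in no unselected slice. There is an assignment $i^*$ of an index to each plate such that $T=\{(z,i^*|_{P(z)}):z\in G\}$. Thus $T$ induces a copy of $G$. Its plates are the nonempty sets $L\cap T$ with $L$ selected, and the size of such a plate is the number of slices in the plate family of $L$.*

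*Proof.* (a) An edge between copies of vertices of $b$ preserves the indices on $b^+\cup\{b\}$. Each assignment of indices to all plates determines a connected copy of $b$. If two assignments differ only at a plate $a\notin b^+\cup\{b\}$, their copies share a vertex, because some vertex of $b$ lies outside $a$. So $L(b,j,t)$ is connected.

Exchanging the indices $t,t'$ of $b$ within $L(b,j,t)\cup L(b,j,t')$ is an automorphism, since the outside neighbours of these sets have no index for $b$. These neighbours are variables, because $P(v)\subseteq P(f)$ along every edge.

(b) Define $i^*$ from larger plates to smaller ones, letting $i^*_b$ be the index selected in the plate family of $(b,i^*|_{b^+})$. If $b\in P(z)$ then $b^+\subseteq P(z)$. Induction in the same order shows that $(z,i)\in T$ iff $i=i^*|_{P(z)}$. The remaining claims follow. ∎

**Lemma A.5.** *A merge does not change the unrolled graph.*

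*Proof.* Put $\theta_1=\mathrm{id}$. For $z\in J_1$, a copy of $\theta_iz$ has three kinds of indices:

- indices for plates not contained in $J_i$;
- an index $t\le m_i$ for $J_i$, which we take to be 1 if $J_i$ is not a plate;
- indices for plates strictly contained in $J_i$.

Map it to the following copy of $z$ in the merged graph. Keep the first kind of indices, using condition 1. Use $m_1+\dots+m_{i-1}+t$ as the index for $J_1$. Transport the third kind by $\theta_i$, using condition 2. Leave copies of all other vertices unchanged.

This map is a bijection. There are no edges between different sets $J_i$, and an edge from $J_i$ to its boundary compares only indices of the first kind. Hence the map is an isomorphism. The plate $J_1$ satisfies the condition $P(v)\subseteq P(f)$ because its boundary consists of variables. ∎

**Lemma A.6.** *Let $(G,M)$ be normal and thick. If some thick family of $H$ is not a plate family, then $(G,M)$ admits a merge. Given the thick families and a reflection for each pair of their siblings, such a merge can be found and applied in time polynomial in $n$.*

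*Proof.* Among the thick families that are not plate families, choose $\mathcal K$ with the smallest slices. The plate families contained in $\mathcal K$, together with the remaining slices taken as singletons, partition $\mathcal K$ into $r\ge2$ parts. Their sizes satisfy $m_1+\dots+m_r\ge3$. Pick a slice $K_i$ from the $i$th part. For $i\ge2$, pick a reflection $\tau_i$ with sides $K_1,K_i$.

*Selecting slices.* Every plate family $\mathcal P$ is contained in a thick family $\mathcal L$. We select a slice of $\mathcal P$ according to three cases.

- *Own:* $\mathcal L=\mathcal K$. Select the slice $K_i$ that belongs to $\mathcal P$.
- *Inner:* $\mathcal L$ is nested in one of $K_1,\dots,K_r$. By the choice of $\mathcal K$, every such thick family is a plate family. The automorphism $\tau_i$ matches those nested in $K_1$ with those nested in $K_i$. Select arbitrarily within $K_1$, and transport the selection to $K_i$ by $\tau_i$.
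- *Outer:* all other cases. If a slice of $\mathcal P$ contains all slices of $\mathcal K$, select it. Otherwise select arbitrarily.

Let $T$ and $i^*$ be as in Lemma A.4(b). In the outer case, Lemma A.3 leaves three possibilities: $\mathcal K$ is nested in a slice of $\mathcal L$; or $\mathcal L$ is nested in a slice of $\mathcal K$ other than $K_1,\dots,K_r$; or the two families are orthogonal. In each of them, every $\tau_i$ preserves every slice of $\mathcal P$. Also, $\tau_i$ fixes the unselected own slices and permutes the unselected inner slices. Therefore $\tau_i(T)=T$.

*Finding the sides.* Let $\rho:H\to T$ be the graph homomorphism that resets all indices to $i^*$. We claim that $\rho(K_i)\subseteq K_i$.

Take $x\in K_i$ and reset its indices one at a time, from larger plates to smaller ones. Each change applies a reflection of some plate family $\mathcal P\subseteq\mathcal L$, and moves the current vertex from an unselected slice to the selected one. Assume inductively that the current vertex is in $K_i$. We cannot have $\mathcal L=\mathcal K$, nor can $\mathcal K$ be nested in a slice of $\mathcal L$, since in either case the slice containing the vertex would be selected. By Lemma A.3, $\mathcal L$ is nested in $K_i$ or is orthogonal to $\mathcal K$. Either way the vertex stays in $K_i$, which proves the claim.

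It follows that $J_i:=K_i\cap T=\rho(K_i)$ is nonempty and connected. So $\tau_i$ restricts to a reflection $\theta_i$ of $T\cong G$ with sides $J_1,J_i$.

*Checking the conditions.* Consider a plate $L\cap T$ of $G$, where $L$ is a selected slice.

If $L$ is outer, the plate is preserved by every $\theta_i$. It is therefore contained in none of $J_1,\dots,J_r$.

If $L$ is own, the plate is some $J_i$, and it has size $m_i$. Every part with $m_i>1$ gives such a plate.

If $L$ is inner, say $L\subsetneq K_i$, the plate is contained in $J_i$. This containment is strict. Otherwise the connected set $K_i$ would consist of copies of vertices of this plate, and Lemma A.4(a) would give $K_i\subseteq L$. By construction, $\theta_i$ matches the inner plates in $J_1$ with those in $J_i$ and preserves their sizes.

Thus all three conditions of Definition 3 hold. Each vertex lies in at most $\log_3n$ plates, so this construction and the isomorphism of Lemma A.5 take polynomial time. ∎

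*Proof of Theorem 1.* The graph $H$ with no plates is a normal thick plating of itself. Merges reduce size, so every maximal sequence of merges ends at a plating with no merge.

By Lemma A.6, in such a plating every thick family of $H$ is a plate family. Conversely, each plate family is contained in a thick family, and so equals it. The plate families are therefore exactly the thick families of $H$.

Select one slice from each thick family. By Lemma A.4(b), every normal thick plating with no merge is isomorphic to the plated graph that this selection induces on $T$. This proves uniqueness. Any other normal thick plating reaches this one after at least one merge, so it is larger. ∎

### A.3. Proof of Theorem 2

We use two published results. Graph isomorphism can be decided in time $\exp((\log n)^{O(1)})$ (Babai, 2016). Isomorphism of vertex-coloured hypergraphs of total size $N$, with colour classes of size at most $\kappa$, can be decided in time $(2^\kappa N)^{O(1)}$ (Arvind et al., 2015). In both cases an isomorphism can be found by repeatedly giving a pair of vertices a new colour. Labelled graph isomorphism reduces to unlabelled graph isomorphism in the standard way.

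**Part (a).** The matrix $R$ can be computed exactly in polynomial time. By Lemma A.1, every pair of siblings is a candidate.

For a candidate $(L,L')$, define $H_L$ to be the graph induced on $L$, with the label of each vertex $y$ extended by

- the list of its edges to $\partial L$, with their labels and endpoints, and
- the vector $(R(u,y))_{u\in\partial L}$.

Define $H_{L'}$ likewise. A reflection with sides $L,L'$ fixes $\partial L$ and commutes with $R$, so it gives an isomorphism $H_L\to H_{L'}$. Conversely, such an isomorphism gives a reflection, because it preserves edges to the boundary. Step 3 thus needs one isomorphism test per candidate. Step 5 performs at most $n$ merges, and its output is canonical by the proof of Theorem 1.

**Part (b).** Suppose first that $k$ is known. We implement step 3 so that it reports only true siblings, and finds all siblings in thick families. We argue by induction on the size of the candidate.

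The reflections of $H_L$ are exactly the restrictions of the reflections of $H$ with both sides in $L$. So each thick family of $H_L$ consists of smaller sets and is contained in a thick family of $H$. These have already been found. By Lemma A.6 we can compute the canonical platings of $H_L$ and $H_{L'}$ in polynomial time. By Theorem 1, $H_L\cong H_{L'}$ iff these platings are isomorphic, and an isomorphism of the platings gives one of the graphs.

If some label occurs on more than $k$ vertices of either plating, reject the candidate. Otherwise encode each plating as a coloured hypergraph. Colour the vertices by their types and labels, and add a uniquely coloured vertex for each edge label and each plate size. Represent each edge or plate by its vertex set together with the corresponding new vertex. The comparison then takes time $2^{O(k)}n^{O(1)}$. Correctness rests on the following claim.

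*Claim. If $L$ belongs to a thick family of $H$, then each label occurs on at most $k$ vertices of the canonical plating of $H_L$.*

Use the coordinates of the canonical plating $(G,M)$ of $H$, so that $L=L(b,j,t)$. By Lemma A.4(b), the canonical plating of $H_L$ is induced on a set $T'\subseteq L$ that meets at most one slice of each thick family of $H_L$. It suffices to show that distinct vertices $x=(z,i)$ and $x'=(z,i')$ of $T'$, with the same $z$, have different labels.

The indices $i,i'$ agree on $b^+\cup\{b\}$. Let $a$ be an inclusion-maximal plate on which they differ. Then they agree on $a^+$, so $x,x'$ lie in different slices of one plate family of $a$. If $a\subseteq b$, this whole family lies in $L$ and is contained in a thick family of $H_L$. That contradicts the choice of $T'$.

Hence $a\not\subseteq b$. Since $a$ is connected and $z\in a\cap b$, some vertex $y\in a\setminus b$ has a neighbour in $b$. Put $S=a^+\cup\{a\}\cup b^+$. Let $Q$ be the nonempty set of copies of $y$ whose indices agree with $i$ on $S\cap P(y)$. Then $Q\subseteq\partial L$, and $Q$ lies in the same slice of $a$ as $x$.

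Let $\sigma$ be the reflection that exchanges the indices $i_a,i'_a$ in this plate family. Lemma A.1 gives $R(u,x)>R(u,\sigma x)$ for all $u\in Q$. The vertices $\sigma x$ and $x'$ agree on $S$. For each plate $c$ on which they differ, exchange the indices $i_c,i'_c$ throughout $H$. The resulting automorphism preserves $Q$ and sends $\sigma x$ to $x'$. Therefore

$$
\sum_{u\in Q}R(u,x)>\sum_{u\in Q}R(u,\sigma x)=\sum_{u\in Q}R(u,x').
$$

So $x,x'$ have different labels, and the claim follows.

If $k$ is unknown, try the values $\kappa=1,2,\dots$ in its place, cutting off each run at the time bound for $\kappa$. Accept a run only if its output is a thick plating of $H$ of size at most $\kappa$. This can be checked in polynomial time, since the output includes the isomorphism. No run with $\kappa<k$ is accepted, and the run with $\kappa=k$ is.

**The converse.** Write $k(H)$ for the size of the canonical plating. View two connected graphs $H,H'$ as factor graphs, with a variable for each vertex and a factor for each edge. Siblings have a common boundary, so every family either lies within one component or consists of entire components. By Lemma A.4(b),

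$$
k(H\sqcup H\sqcup H')=\begin{cases}k(H)&\text{if }H\cong H',\\ 2k(H)+k(H')&\text{otherwise.}\end{cases}
$$

Comparing $k(H\sqcup H\sqcup H')$ with $k(H)$ decides isomorphism. ∎

### A.4. Proof of Theorem 3

**The construction.** Take $q$ rings. Ring $s$ has variables $(s,p)$ for $p\in\mathbb Z_8$, and a factor between $(s,p)$ and $(s,p+1)$. Give $(s,p)$ a domain size that encodes $s$ and the parity of $p$.

Let $\mathcal A$ be a set of maps $\alpha:S_\alpha\to\{0,1\}$, where $S_\alpha\subseteq\{1,\dots,q\}$ and $|S_\alpha|\ge2$. For each $\alpha\in\mathcal A$ and each tuple $(p_s)_{s\in S_\alpha}$ with $p_s\equiv\alpha(s)\pmod2$, add a factor adjacent to the variables $(s,p_s)$. Call the result $H$.

We claim that the minimum size of a plating of $H$ is

$$
5q+\min_{c\in\{0,1\}^q}\ \sum_{\alpha\in\mathcal A}2^{\,|\{s\in S_\alpha\,:\,\alpha(s)=c_s\}|}. \tag{1}
$$

Taking $q=1$ and $\mathcal A=\emptyset$ gives the minimality asserted in Example 4.2.

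**Lower bound.** Factors are determined by their neighbourhoods, and the ring factors are those whose neighbours lie in a single ring. So $\operatorname{Aut}(H)=D^q$, where $D$ is the dihedral group of order eight, consisting of the maps $p\mapsto\pm p+2t$.

For $c\in\{0,1\}$, let $D_c$ be the subgroup

$$
D_c=\{p\mapsto p,\ \ p\mapsto p+4,\ \ p\mapsto 2c-p,\ \ p\mapsto 2c+4-p\}.
$$

It has two orbits on the variables of parity $c$, one orbit on the other variables, and two orbits on the ring factors. Every subgroup of $D$ with no element of order four lies in $D_0$ or $D_1$.

Given a normal plating of $H$, permuting the indices of its plates defines a group $W\le\operatorname{Aut}(H)$. The orbits of $W$ correspond to the vertices of the plating. Since $D^q$ has no element of order three, all plates have size two. Thus every element of $W$ has order at most two, and $W\le\prod_sD_{c_s}$ for some $c\in\{0,1\}^q$. The size of the plating is at least the number of orbits of this product. That number is the expression in (1) for this $c$.

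**Upper bound.** Given $c$, plate ring $s$ as in Example 4.2, using two new plates and letting $X,Z$ represent parity $c_s$. For each $\alpha$, and each way to choose in every ring $s\in S_\alpha$ one plated variable of parity $\alpha(s)$, add a factor adjacent to the chosen variables. Put this factor in all of their plates. The resulting graph unrolls to $H$, and its size is the expression in (1) for this $c$.

**The reduction.** There is a constant $\gamma>0$ for which the following is NP-hard (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). Given a simple graph $\Gamma$ with $m$ edges and an integer $w$, distinguish $\operatorname{maxcut}(\Gamma)\ge w$ from $\operatorname{maxcut}(\Gamma)\le(1-\gamma)w$. We may assume that $m\ge2$, that $\Gamma$ has no isolated vertices, and that $m/2\le w\le m$.

Fix $\ell\ge2$. Take $\ell$ disjoint copies of $\Gamma$, with one ring for each vertex, so that $q\le2\ell m$. Let $\mathcal A$ consist of all maps obtained by choosing one edge in each copy and assigning a common bit to the two ends of each chosen edge. Then $H$ has polynomial size.

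The sum in (1) factors over the copies. Summing over its two possible bits, an edge contributes $4+1=5$ if $c$ agrees on its ends, and $2+2=4$ otherwise. So (1) equals

$$
5q+\bigl(5m-\operatorname{maxcut}(\Gamma)\bigr)^\ell .
$$

Here $5q\le10\ell m\le(4m)^\ell$. The optimum is therefore at most $2(5m-w)^\ell$ in the first case. In the second case it is at least

$$
(5m-w+\gamma w)^\ell\ge(1+\gamma/10)^\ell(5m-w)^\ell .
$$

For a sufficiently large constant $\ell$, the ratio exceeds $C$. ∎

### A.5. Proof of Corollary 2

Graph isomorphism is the special case with no plates. For the other direction, normalize both inputs and apply merges for as long as possible. By Theorem 1, the unrollings are isomorphic iff the two results are. This takes one isomorphism test, with each plate represented by an extra vertex labelled by its size.

It remains to find merges in a diagram $G$. Lemma A.1, applied to $G$ itself, gives at most $|G|^2$ candidate pairs $(J,J')$. For each pair, test for a reflection that preserves every plate contained in neither side, and that matches the plates strictly inside $J$ with those strictly inside $J'$, preserving sizes. This is a labelled isomorphism test. Label each vertex additionally by its edges to the boundary and by the plates of the first kind that contain it. Represent the plates of the second kind by extra vertices.

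A merge with $J_1=J$ exists iff at least one $J'$ passes this test, and $J$ together with all such $J'$ satisfies condition 3 of Definition 3.

There are at most $|G|$ merges. Let $n$ be the number of unrolled vertices, so that $\log n$ is polynomial in the input length. Throughout the process every plate size is at most $n$, and every vertex lies in at most $\log_3n$ plates. Hence the reduction runs in polynomial time. ∎
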